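# Lloyd's $K$-Means Clustering Algorithm Can Lose Almost All of Its Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lloyd's algorithm is asked for $K$ clusters, but its greedy assignment may leave some of them empty. This is the only source of nonsmoothness in the recent Frank-Wolfe (FW) analysis of the algorithm. We ask how many clusters survive. On the line, the worst case is exactly $\lfloor K/2\rfloor+1$. In the plane, with high probability, uniformly random seeds can end in two clusters and $K$-means++ seeds in at most four. For $K$-means++ on $n$ points in dimension $2\le d\le\log_2(2n/K)$, the worst-case expected number of survivors is, up to constant factors,
$$\max\Big\{1,\;K\big/\big(2^{d}\log_2(2n/K)\big)^{\Theta(1)}\Big\}.$$
The dependence on $n$ is caused by a heavy tail, along which Lloyd's iterations carry the centers to one place, where nearly all of them lose their points at once.

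## 1 INTRODUCTION

The algorithm of Lloyd (1982) reduces the sum of squared errors (SSE) by assigning each point to its nearest center and then moving each center to the mean of its points. Pokojovy et al. (2026) identified this procedure with the FW method for a concave extension of the SSE. The extension is smooth unless a cluster is empty. To cover that case, they developed a semismooth FW method in which an empty cluster keeps its previous center and thereby selects a subgradient.

Their convergence estimate is the same however many clusters are empty. This raises the question of how far into the nonsmooth region the algorithm can go. Seeds taken from the data give $K$ non-empty clusters at the start. One might expect that a good random seeding keeps at least a fixed fraction of them. We show that it need not, and we quantify the loss.

**Contributions.**

- We determine the worst-case expected number of clusters that survive $K$-means++ seeding, up to the exponent of the loss factor $2^d\log(2n/K)$ (Theorem 12).
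- In dimension $\mathcal O(\log K)$, a dataset of polynomial size reduces $K$-means++ to two clusters after one update (Theorem 6). In the plane, a dataset with $\log n=\mathcal O(K^4)$ reduces it to at most four (Theorem 7). Both statements hold with any fixed probability below one.
- Conversely, at least $K/(C^d\sqrt{\log_2(2n/K)})$ clusters survive with probability $0.99$ (Theorem 4). A collapse in the plane therefore requires $\log n=\Omega(K^2)$.
- We find the exact worst case on the line (Theorem 2), and show that uniform seeds have no comparable guarantee in the plane (Theorem 5).

**Relevance.** At a fixed point of Lloyd's algorithm the FW gap is zero. If a cluster is empty, however, the fixed point is not a local minimum. Our examples reach such points with high probability, with nearly all clusters empty.

**Setup.** A dataset $\mathcal D\subset\mathbb R^d$ is a multiset of $n$ points with at least $K\ge2$ distinct locations. For a finite set $Z\neq\emptyset$, put
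$$\Phi(Z)=\sum_{\boldsymbol x\in\mathcal D}\min_{\boldsymbol z\in Z}\|\boldsymbol x-\boldsymbol z\|^2 .$$
$K$-means++ draws its first seed uniformly from $\mathcal D$. Each further seed is drawn with probability proportional to its squared distance from the earlier seeds. We write $\Phi_j$ for the cost of the first $j$ seeds. The letters $c,C$ denote positive absolute constants whose values may change.

**Algorithm 1 (Lloyd's algorithm).** Let seeds $\boldsymbol\mu_1^{(-1)},\dots,\boldsymbol\mu_K^{(-1)}$ be given. For $t=0,1,\dots$:

1. Let $C_k^{(t)}$ consist of the points whose nearest center is $\boldsymbol\mu_k^{(t-1)}$. Ties go to the center that was seeded first.
2. Let $\boldsymbol\mu_k^{(t)}$ be the mean of $C_k^{(t)}$ if this cluster is non-empty, and $\boldsymbol\mu_k^{(t-1)}$ otherwise.

This is the algorithm studied by Pokojovy et al. (2026), run to convergence. For $t\ge0$,
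$$\mathrm{SSE}_{t+1}\le\Phi\big(\{\boldsymbol\mu^{(t)}_k\}_k\big)\le\mathrm{SSE}_t\le\Phi\big(\{\boldsymbol\mu^{(-1)}_k\}_k\big).\tag{1}$$
The first inequality is strict if a center moves at step $t+1$, so the iteration becomes stationary. Let $N_t$ be the number of non-empty clusters at time $t$, and let $N_\infty$ be its final value.

## 2 RELATED WORK

**Empty Clusters.** Bradley et al. (2000) prevent empty clusters by size constraints, and Aloise et al. (2017) compare repair strategies experimentally. Emelianenko et al. (2008) prove that limit points are nondegenerate for positive densities on bounded convex domains.

The closest work is that of Nielsen and Nock (2014). They replicate a five-point example with prescribed seeds to empty $K/3$ clusters in one round. They also observe that empty clusters are much rarer under $K$-means++ than under uniform seeding. Theorems 4 and 5 prove a worst-case separation of this kind. We know of no earlier result in which random seeds lose almost all clusters.

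**Oversampled $K$-Means++.** Arthur and Vassilvitskii (2007) introduced $K$-means++. With $\mathcal O(m)$ seeds, it approximates the optimal $m$-cluster cost within a constant factor (Aggarwal et al., 2009; Wei, 2016; Makarychev et al., 2020). Bhattacharya and Jaiswal (2017) show that $C^dm\log n$ seeds suffice to fall below that cost. Together with (1), this already gives $K/(C^d\log n)$ survivors. Theorem 4 replaces the logarithm by its square root, using exponential grids in the manner of Har-Peled and Mazumdar (2004).

**Worst-Case Constructions.** Several of our ingredients are standard. Repeated points serve as weights, as in Vattani (2011). Makarychev et al. (2020) use a heavy location to fix the first seed and describe the seeding by exponential clocks. Data with equal cost on many scales appear in Bhattacharya and Jaiswal (2017). What we add are the mechanisms that collect randomly placed centers and empty their clusters.

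## 3 HOW MANY CLUSTERS MUST SURVIVE

**The Line.** In one dimension, the order of the centers protects half of them.

**Theorem 2.** *Let $d=1$ and let the seeds be distinct data locations. At every time, the leftmost and rightmost clusters are non-empty, and no two adjacent clusters are both empty. Hence $N_t\ge\lfloor K/2\rfloor+1$. For every $K$, some instance has $N_\infty=\lfloor K/2\rfloor+1$.*

*Proof.* The assignment rule partitions $\mathbb R$ into intervals, called cells, each containing its own center. Every updated center lies in its old cell. Thus the centers keep their strict order, and they stay in $[\min\mathcal D,\max\mathcal D]$. The extreme data points therefore belong to the extreme clusters.

We claim that each open gap $(x,x')$ between consecutive data locations contains at most one center. This holds for the seeds. If the mean of a non-empty cluster lies in the gap, its cell contains $[x,x']$, so no other updated center lies there. Otherwise, all updated centers in the gap were there before. The claim follows by induction.

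Consequently, the closed interval between two adjacent centers contains a data point. That point is assigned to one of the two.

For sharpness, let $K=2r+1$. Take the point $0$ and the points $10^j\cdot\{1,4,5,8\}$ for $0\le j<r$, with $5\cdot10^j$ repeated twelve times. Use the seeds $0$, $10^j$ and $8\cdot10^j$. The first means are $0$, $2.5\cdot10^j$ and $\frac{68}{13}10^j$. Each center $2.5\cdot10^j$ now loses both of its points. The other centers move to $\frac12$, to $\frac{82}{15}10^j$ for $j<r-1$, and to $\frac{36}{7}10^{r-1}$. Since $\frac{82}{15}-4<1.5$, this is a fixed point with $r+1$ non-empty clusters. For even $K$, add one distant point with its own seed. ∎

**$K$-Means++.** Let $\mathrm{OPT}_m$ be the least SSE of a partition into $m$ clusters. It is positive for $m<K$. By (1),
$$\Phi_K<\mathrm{OPT}_m\quad\Longrightarrow\quad N_t>m\ \text{ for all }t.\tag{2}$$

Given current seeds $Z$, write $D(\boldsymbol x)=\operatorname{dist}(\boldsymbol x,Z)$. For $B\subset\mathcal D$, let $p(B)=\sum_{\boldsymbol x\in B}D(\boldsymbol x)^2/\Phi(Z)$. Call $B$ *tight* if $\operatorname{diam}B\le\frac12\min_BD$. The next seed falls in $B$ with probability $p(B)$. If $B$ is tight, such a seed lowers the cost by at least $\frac34p(B)\Phi(Z)$. The following lemma is proved in Supplemental Section A.1.

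**Lemma 3.** *Let $1\le m<K$ and $\Phi(Z)\ge\mathrm{OPT}_m$. Put $\theta=(\log_2(2n/m))^{-1/2}$ and $v=1-\mathrm{OPT}_m/\Phi(Z)+\theta$. There is a family of disjoint tight sets with*
$$\sum_Bp(B)^2\ge\frac{v^2}{2^8\,33^{2d}\,m}.$$

**Theorem 4.** *With probability at least $0.99$ over the $K$-means++ seeds,*
$$N_t\ge\frac{K}{C^d\sqrt{\log_2(2n/K)}}\quad\text{for all }t.$$

*Proof.* Fix $1\le m<K$. Continue the seeding until the first index $\tau$ with $\Phi_\tau<\mathrm{OPT}_m$. We bound $\mathbb E\tau$ in two phases.

The first phase lasts while $\Phi_j>32\,\mathrm{OPT}_m$, and follows Aggarwal et al. (2009). Call an optimal cluster *bad* if its current cost exceeds 16 times its cost about its own mean. In this phase, the next seed falls in a bad cluster with probability at least $1/2$. By Lemma 3.2 of Arthur and Vassilvitskii (2007), if the seed is conditioned to fall in a given optimal cluster, the expected new cost of that cluster is at most 8 times its cost about its mean. The cluster therefore ceases to be bad with conditional probability at least $1/2$. So this phase uses at most $4m$ seeds in expectation after the first.

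In the second phase, consider $Y=1/\max\{v,\theta/2\}$, where $v=-\infty$ if the cost is zero. This quantity is nondecreasing and at most $2/\theta$. Before time $\tau$ we have $v\ge\theta$. Since the cost is at most $32\,\mathrm{OPT}_m$, a seed in a tight set $B$ lowers $v$ by at least $p(B)/64$. For the family in Lemma 3, the expected increment of $Y$ is thus at least
$$\sum_Bp(B)\min\Big\{\frac{p(B)}{64v^2},\frac1\theta\Big\}.$$
If some minimum equals $1/\theta$, then $p(B)\ge\theta$ and that term is at least $1$. Otherwise, Lemma 3 bounds the sum below by $1/(2^{14}33^{2d}m)$. Optional stopping gives
$$\mathbb E\tau\le\Gamma m\sqrt{\log_2(2n/m)},\qquad\Gamma=2^{16}33^{2d}.$$

Put $L=\log_2(2n/K)$, $R=\Gamma^2\sqrt L$ and $m=\lfloor K/R\rfloor$. If $m=0$, then $N_t>K/R$ trivially. Otherwise, $\log_2(2n/m)\le L+\log_2(2R)\le\Gamma L$, so $\mathbb E\tau\le K/\sqrt\Gamma$. Markov's inequality gives $\tau\le K$ with probability at least $0.99$. In that case (2) yields $N_t\ge m+1>K/R$. ∎

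## 4 HOW MANY CLUSTERS CAN BE LOST

**Uniform Seeds.** Neither guarantee of Section 3 extends to uniform seeds in the plane.

**Theorem 5.** *For $K\ge3$ and $0<\delta<1$, there is a planar dataset with $\mathcal O(K^3/\delta^2)$ points on which independent uniform seeds give $N_0=K$ and $N_t=2$ for all $t\ge1$, with probability at least $1-\delta$.*

*Proof.* Let $w=\lceil2K/\delta\rceil$ and $Q=\lceil K^2/\delta\rceil$. For $i=1,\dots,Q$, column $i$ consists of $w$ copies of $(i\eta,0)$ and $u_i$ copies of $(i\eta,1)$. Here $u_1=0$, $u_Q=2$, and all other $u_i$ equal $1$.

With probability at least $1-K/(w+1)-K^2/(2Q)\ge1-\delta$, the seeds lie in the bottom row and in distinct columns. The first clusters are then unions of consecutive columns and do not depend on $\eta>0$. All their means have height $1/(w+1)$, except that the leftmost is lower and the rightmost is higher.

There are finitely many such partitions. For sufficiently small $\eta$, in each of them the bottom row next chooses the lowest center and the top row chooses the highest. These two centers move to heights $0$ and $1$ and keep their rows. ∎

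For $K$-means++, we record slightly more than a single collapse, so that examples can later be combined. Let $\kappa\ge4$ and $q\ge2$ be integers. Consider a dataset with more than $2\kappa$ distinct locations, one of which, the *anchor* $\boldsymbol a$, carries at least half of the points. We call it a *$(\kappa,q)$-trap* if, with probability at least $1-1/q$, the first $2\kappa$ seeds satisfy both of the following:

- **(T1)** $\Phi_{2\kappa}\ge(1-1/q)\,\Phi(\{\boldsymbol a\})$.
- **(T2)** For every $k\in[\kappa,2\kappa]$, Algorithm 1 started from the first $k$ seeds ends with at least $\kappa-4$ empty clusters.

In particular, a $(K,q)$-trap has $N_\infty\le4$ with probability at least $1-1/q$.

**High Dimension.**

**Theorem 6.** *There is a $(\kappa,q)$-trap with $\mathcal O(q^3\kappa^4)$ points in dimension $\mathcal O(\log(q\kappa))$. With probability at least $1-1/q$, all runs in (T2) have $N_t=2$ for every $t\ge1$.*

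The seeds fall on many light points, which we call baits. Each seed also captures part of a tiny heavy set and is pulled toward it. The center that comes closest then takes the whole set.

*Proof.* Let $Q=200q\kappa^2$ and $\beta=1/(20Q)$. Choose $Q^2$ unit vectors $\boldsymbol v_i$ with pairwise inner products at most $1/4$. Such vectors exist in dimension $\lceil128\ln Q\rceil$, by Hoeffding's inequality for normalized random sign vectors. Give them labels $\sigma(i)\in\{1,\dots,Q\}$, using each label $Q$ times. The data are:

- the anchor $\boldsymbol 0$, with multiplicity $10qQ^2$;
- the *baits* $(1,\beta\sigma(i)/Q,2\boldsymbol v_i)$, once each;
- the *sinks* $(3,\beta j/Q,\boldsymbol0)$, with multiplicity $40Q$ for $j=1$ and $20$ for $2\le j\le Q$.

The second coordinate adds at most $\beta^2$ to any squared distance. Without it, the squared distances are $5$ between anchor and bait, at least $6$ between baits, $8$ between bait and sink, and $9$ between anchor and sink.

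The first seed misses the anchor with probability at most $1/(5q)$. Suppose the seeds so far are the anchor and fewer than $2\kappa$ baits with distinct labels. The total cost is at least $4Q^2$. The sinks and the baits with used labels together cost at most $(600+12\kappa)Q$. So the probability of ever choosing one of them among the first $2\kappa$ seeds is at most $\kappa(300+6\kappa)/Q\le1/(2q)$.

Assume that neither failure occurs. The seeds after the first lower the cost by at most $600Q+12\kappa\le Q^2/q$, which proves (T1).

At time $0$, all unseeded baits join the anchor, whose center stays within $0.13$ of the origin. Every other cluster consists of one bait and some sinks, including those with its label. If its size is $n_j\ge21$, its center is at distance $\sqrt8/n_j<0.14$ from the sinks, ignoring the second coordinate.

The cluster containing the first sink has $n_j>2/\beta$, while the other bait clusters have $n_j<1/\beta$. Every sink is thus at squared distance less than $3\beta^2$ from one center and more than $8\beta^2$ from all others. Every bait is within $2.4$ of the anchor's center and farther than $2.6$ from all others.

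At time $1$, the sinks therefore form one cluster and the remaining points form another. The same distance bounds hold after the next update, so this partition is final. ∎

**The Plane.** By Theorem 4, a planar example must use many scales.

**Theorem 7.** *There is a $(\kappa,q)$-trap in $\mathbb R^2$ with $\log n=\mathcal O(q^2\kappa^4)$.*

The seeds fall on a heavy tail along the horizontal axis. The tail imitates the Pareto identity $\mathbb E[X\mid X>x]=2x$, so that a center on it cannot come to rest. The centers drift left and line up between two horizontal rows of points. Once enough have arrived, one cluster boundary moves far enough to push two centers off the axis. These two take the two rows.

To define the data, let
$$\rho=\tfrac1{64},\qquad\ell=\kappa-1,\qquad b=\ell+\rho,\qquad H=5\kappa\sqrt q,$$
$$M=\big\lceil\exp(10^4\rho^{-2}q^2\kappa^4)\big\rceil,\qquad h=4M,\qquad\alpha_i=4^{-i}\tbinom{2i}{i},\qquad A=\frac{\rho}{2\alpha_M}.$$

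| Part | Locations | Multiplicity of each |
|---|---|---|
| anchor | $\boldsymbol a=(\frac12,0)$ | $20q\kappa M$ |
| columns | $\big((i-\frac12)/h,\ \pm H\big)$, $1\le i\le h\ell$ | $1$ |
| triggers | $P^-=(\frac1{2h},-H)$ and $P^+=(1-\frac1{2h},H)$ | $\kappa M$ additional copies |
| gate | $(b,0)$ | $M$ |
| tail | $(b+A\alpha_i,0)$, $0\le i<M$ | $1$ |

At most $10\kappa M$ points lie outside the anchor, so $n\le25q\kappa M$. The recursion $(2i+2)\alpha_{i+1}=(2i+1)\alpha_i$ gives $\sum_{j<i}\alpha_j=2i\alpha_i$. It also shows that $i\alpha_i^2$ increases and $(2i+1)\alpha_i^2$ decreases. Hence $\frac1{4i}\le\alpha_i^2\le\frac1{2i}$ for $i\ge1$, and $\rho^2M/2\le A^2\le\rho^2M$. Moreover,
$$\text{the $i$ rightmost tail points have mean abscissa }b+2A\alpha_i.\tag{3}$$
The abscissas of the whole tail exceed $b$ by a total of $M\rho$. Therefore
$$\text{a set of data points containing the whole gate has mean abscissa}<b+\rho.\tag{4}$$

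In Lemmas 8–10, the seeds are the anchor and $k-1$ distinct tail points, where $\kappa\le k\le2\kappa$. Number them from left to right, and write $\xi_j^{(t)}$ for the abscissa of center $j$. Let $t_*$ be the first time with $P^+\notin C_1^{(t)}$.

As long as all centers are on the axis, the assignment depends only on abscissas, and $P^-$ lies in the first cluster. If $P^+$ lies there too, the ordinates in every cluster sum to zero. So the centers are on the axis at all times before $t_*$. Up to and including $t_*$, their abscissas follow the one-dimensional algorithm, to which Theorem 2 applies.

**Lemma 8.** *If $t_*<\infty$, then $t_*\ge1$, and at time $t_*$,*
$$\xi_{\kappa-1}\le\ell\quad\text{and}\quad\xi_\kappa<b+\rho.\tag{5}$$

*Proof.* Let $t_1$ be the first time that a column belongs to a cluster of index at least $\kappa$. We claim that for $-1\le t<t_1$, we have $t<t_*$ and
$$\xi_j^{(t)}\ge j-\tfrac12\qquad(1\le j\le\kappa-1).$$
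The seeds satisfy this. Suppose it holds at time $t-1$. For $j\le\kappa-2$, all points with abscissa below $j$ then lie in $C_1^{(t)}\cup\dots\cup C_j^{(t)}$. In particular, $t<t_*$. If $t<t_1$, the same inclusion holds for $j=\kappa-1$.

The first cluster thus contains all points with abscissa below $1$, whose mean abscissa is $\frac12$. For $2\le j\le\kappa-1$, the part of $C_j^{(t)}$ to the left of $j$ is a final segment, possibly empty, of the columns in $(j-1,j)$. So a non-empty cluster $j$ has mean abscissa at least $j-\frac12$, and an empty one keeps its center. This proves the claim, and also $t_1<t_*$.

At time $t_1$, the cell of center $\kappa-1$ lies to the left of the last column, and the gate lies in a cluster of index at least $\kappa$. By (4) and the order of the centers, (5) holds at time $t_1$.

Whenever (5) holds, the midpoint of $\xi_{\kappa-1}$ and $\xi_\kappa$ is less than $b$. The gate and the tail then go to indices at least $\kappa$, so (5) holds after the next update as well. It therefore persists until $t_*$. ∎

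**Lemma 9.** *The time $t_*$ is finite.*

*Proof.* Otherwise, the one-dimensional iteration reaches a fixed point whose first cluster contains all abscissas below $1$. Let $I_1,I_2,\dots$ be its non-empty clusters from left to right, with means $m_1<m_2<\cdots$. Let $I_r$ contain the gate. Put $\beta_0=0$, and for $1\le j<r$, let $\beta_j$ be the largest abscissa in $I_j$ plus $\frac1{2h}$. Let $s=\ell-\beta_{r-1}$ and $\varepsilon=2\kappa/h$. Note that $4\kappa\varepsilon\le\frac18$.

*Step 1: $r<\kappa$ and $s\ge\frac14$.* This is clear if $r=1$, so let $r\ge2$. We have $\beta_1\ge1$ and $m_1\le\beta_1/2$, whence $\beta_1-m_1\ge\frac12$. For $j<r$, the last column of $I_j$ is at least as close to $m_j$ as to $m_{j+1}$. Thus
$$m_{j+1}-\beta_j\ge\beta_j-m_j-1/h.$$
For $2\le j<r$, the cluster $I_j$ consists of equally spaced columns, so $\beta_j-m_j=m_j-\beta_{j-1}$. By induction,
$$m_{j+1}-\beta_j\ge\tfrac12-\varepsilon\qquad(1\le j<r).\tag{6}$$
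Adding the lengths of the clusters gives $m_r\ge r-\frac12-(2r-3)\varepsilon\ge r-\frac58$. By (4), $m_r<\ell+2\rho$. Hence $r<\kappa$, and (6) gives $s\ge\frac12-\varepsilon-2\rho\ge\frac14$.

*Step 2: $I_r$ contains the whole tail.* The cluster $I_r$ has at least $2hs\ge2M$ points to the left of $\ell$, with mean at most $\ell-s/2\le\ell-\frac18$. It has at most $2M$ other points, with mean below $\ell+2\rho$ by (4). So
$$m_r\le\ell-\tfrac1{16}+\rho=b-4\rho.$$
Suppose exactly $i\ge1$ tail points lie beyond $I_r$. Then $m_{r+1}\le b+2A\alpha_i$ by (3), and
$$\tfrac12(m_r+m_{r+1})\le b+A\alpha_i-2\rho.$$
If $i<M$, the tail point $b+A\alpha_i$ belongs to $I_r$ but lies beyond this midpoint. If $i=M$, the gate does, because $A\alpha_M=\rho/2$. Both cases are impossible at a fixed point.

*Step 3: the contradiction.* Only $r<k$ clusters are non-empty. By Theorem 2, the center of an empty cluster lies between $I_j$ and $I_{j+1}$ for some $j<r$. Since $s\ge\frac14$, it lies between two consecutive columns. The first column of $I_{j+1}$ is within $1/h$ of this center. By (6), that column is at distance at least $\frac12-\varepsilon-\frac1{2h}>1/h$ from $m_{j+1}$, a contradiction. ∎

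**Lemma 10.** *The clusters with indices $4,\dots,\kappa-1$ are empty at all times $t>t_*$.*

*Proof.* Let $\theta=1/(25q)$, so that $\kappa M/n\ge\theta$ and $\theta H^2=\kappa^2$. We show that the following statements hold for all $t\ge t_*$.

- **(a)** Center 1 lies in $[0,\ell]\times[-H,-\theta H]$, center 2 lies in $[0,\ell]\times[\theta H,H]$, and all other centers lie on the axis.
- **(b)** We have $\frac12\le\xi_3<\xi_j$ for $j>3$, and $\xi_j\le\ell$ for $j<\kappa$.
- **(c)** Some index $g\ge\kappa$ satisfies $\max_{j<\kappa}\xi_j<\xi_g<b+\rho$.

Since $P^+\in C_1^{(t_*-1)}$, center 2 is to the right of $P^+$ at time $t_*-1$. Hence $P^+\in C_2^{(t_*)}$, while $P^-\in C_1^{(t_*)}$. Together with Lemma 8, this gives (a)–(c) at time $t_*$, with $g=\kappa$.

Now assume (a)–(c). A point at height $H$ has squared distance at most $\ell^2+(1-\theta)^2H^2<H^2$ from center 2, and at least $H^2$ from every other center. So the upper row goes to center 2. Likewise, the lower row goes to center 1.

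For $j<\kappa$, we have $\xi_j<\xi_g$ and $\frac12(\xi_j+\xi_g)<b$. The gate and the tail therefore go to indices at least $\kappa$. By (b), the anchor goes to center 1, 2 or 3. No point is left for the clusters $4,\dots,\kappa-1$.

Each of the first two clusters consists of one row and possibly the anchor, which preserves (a). Center 3 stays in place or moves to the anchor. Each center of index at least $\kappa$ stays in place or moves to an abscissa of at least $b$. This preserves (b). Finally, by (4), statement (c) holds for the cluster containing the gate. ∎

*Proof of Theorem 7.* It remains to analyze the seeding. The first seed is the anchor with probability at least $1-1/(2q)$. Its cost satisfies
$$\Phi(\{\boldsymbol a\})\ge A^2\sum_{i<M}\alpha_i^2\ge\tfrac18\rho^2M\ln M\ge1250\,q^2\kappa^4M.$$
The points outside the tail contribute at most $10\kappa M(H^2+\kappa^2)\le260q\kappa^3M$ to this cost.

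Suppose another seed serves a set $S$ of $i$ tail points. By (3), its saving over the anchor on $S$ is at most
$$i\,\|\bar{\boldsymbol x}_S-\boldsymbol a\|^2\le i(\kappa+2A\alpha_i)^2\le3\kappa^2M.$$
With the anchor and up to $2\kappa$ further seeds, the cost of the tail is thus at least
$$\Phi(\{\boldsymbol a\})-300q\kappa^3M\ge\Big(1-\frac1{4q\kappa}\Big)\Phi(\{\boldsymbol a\}).$$
This gives (T1). It also shows that each of the next $2\kappa-1$ seeds misses the tail with probability at most $1/(4q\kappa)$. With probability at least $1-1/q$, Lemmas 9 and 10 therefore apply for every $k\in[\kappa,2\kappa]$, which gives (T2). ∎

**General Case.** When $K$ is too large for one trap, we use many distant copies. The following lemma is proved in Supplemental Section A.2.

**Lemma 11.** *Let $r\ge4$ be an integer and $K\ge r^7$. If $\mathbb R^d$ contains an $(r^6,r^2)$-trap with $n_0$ points, then it contains a dataset with at most $Kn_0$ points on which $K$-means++ gives $\mathbb EN_\infty\le CK/r$.*

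Let $N^*(n,d,K)$ be the infimum of $\mathbb EN_\infty$ under $K$-means++, over all datasets with at most $n$ points in $\mathbb R^d$.

**Theorem 12.** *Let $L=\log_2(2n/K)$ and $2\le d\le L$. Then*
$$\max\Big\{1,\frac{K}{C^d\sqrt L}\Big\}\le N^*(n,d,K)\le C\max\Big\{1,\frac{K}{(2^dL)^{c}}\Big\}.$$

*Proof.* The lower bound follows from Theorem 4. For the upper bound, put $T=2^dL$. Since $N^*\le K$, we may assume that $T$ exceeds a large constant.

For a small absolute constant $c_0>0$ and all $\kappa,q\le T^{c_0}$, there is a $(\kappa,q)$-trap in $\mathbb R^d$ with $n_0\le n/K=2^{L-1}$ points. Indeed:

- If $L\ge2^d$, then $T\le L^2$, and Theorem 7 gives $\log_2n_0\le CL^{12c_0}\le L-1$.
- If $L<2^d$, then $T\le4^d$. Theorem 6 gives dimension at most $d$ and $n_0\le CT^{7c_0}\le2^{d-1}\le2^{L-1}$.

The case $K<4$ is trivial. If $4\le K\le T^{c_0}$, a $(K,K)$-trap has $\mathbb EN_\infty\le5$. If $K>T^{c_0}$, apply Lemma 11 with $r=\lfloor T^{c_0/7}\rfloor$. ∎

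## 5 DISCUSSION & IMPLICATIONS

**Discussion.** The semismooth case treated by Pokojovy et al. (2026) cannot be dismissed as an accident of poor seeding. Even in the plane, $K$-means++ does not keep any fixed fraction of its clusters. What it does guarantee is a loss factor that grows very slowly with $n$ in fixed dimension.

**Practical Implications.** Suppose a fixed point has an empty cluster. Some point $\boldsymbol x$ then differs from its center $\boldsymbol\mu$. Moving a fraction $\gamma$ of its membership to the empty cluster lowers the extended SSE by at least $\gamma\|\boldsymbol x-\boldsymbol\mu\|^2$. The FW gap computed from the retained centers is nevertheless zero. A stopping rule based on this gap should therefore also test for empty clusters.

**Extensions.** Theorem 4 uses only that the SSE never exceeds the cost of the seeds. It thus holds for every rule that places the centers of empty clusters. In Theorems 5 and 6, no cluster is empty at time $0$, so $N_1=2$ under every such rule. An implementation that reseeds must then replace $K-2$ centers at once.

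**Limitations.** The exponents in Theorem 12 do not match. In the plane, the largest $K$ that can collapse to four clusters with probability $1/2$ lies between $c(\log n)^{1/4}$ and $C(\log n)^{1/2}$, and we have not closed this gap. Theorem 7 concerns exact arithmetic, retained centers and a run to convergence. A positive stopping tolerance may end that run before the collapse. Our examples are worst-case constructions and do not estimate how often clusters become empty on typical data.

# Supplementary Materials

## A SUPPLEMENTARY PROOFS

### A.1 Proof of Lemma 3

Write $\Phi=\Phi(Z)$, $u=1-\mathrm{OPT}_m/\Phi$ and $\lambda=33^d$. For any $\boldsymbol c\in\mathbb R^d$ and $r>0$, the shell
$$\{\boldsymbol x\in\mathcal D:\ r\le D(\boldsymbol x)<2r,\ \ \|\boldsymbol x-\boldsymbol c\|\le2D(\boldsymbol x)\}$$
lies in a ball of radius $4r$. That ball is covered by $\lambda$ balls of radius $r/4$, so the shell splits into at most $\lambda$ tight sets. We fix an optimal partition into $m$ clusters and construct two families.

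*First family.* For an optimal cluster $S$ with mean $\boldsymbol c$, put
$$e_S=\sum_{\boldsymbol x\in S}\big(D(\boldsymbol x)^2-\|\boldsymbol x-\boldsymbol c\|^2\big).$$
Suppose $e_S>0$. Then $r=D(\boldsymbol c)>0$. A point with a positive summand has $\|\boldsymbol x-\boldsymbol c\|<D(\boldsymbol x)$. By the triangle inequality, it also has $D(\boldsymbol x)>r/2$, and its summand is at most $2rD(\boldsymbol x)$.

Divide these points into the sets $S_j$, $j\ge0$, on which $2^{j-1}r\le D<2^jr$. Then
$$e_S/\Phi\le\sum_{j\ge0}2^{2-j}p(S_j)\le8\max_jp(S_j).$$
So $S$ contains a tight set $B$ with $p(B)\ge e_S/(8\lambda\Phi)$. Since $\sum_Se_S=u\Phi$, the Cauchy–Schwarz inequality gives $\sum_Bp(B)^2\ge u^2/(64\lambda^2m)$.

*Second family.* Discard every point for which $D(\boldsymbol x)$ is less than half its distance to its optimal mean. Also discard every point with $D(\boldsymbol x)^2<\Phi/(4n)$. Each step removes cost at most $\Phi/4$.

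At most $m$ remaining points have $D(\boldsymbol x)^2\ge\Phi/m$. Make these singletons. In each optimal cluster, the other remaining points lie in at most $\lceil\frac12\log_2(4n/m)\rceil\le2\theta^{-2}$ shells. We obtain at most $3\lambda m\theta^{-2}$ disjoint tight sets of total probability at least $\frac12$. Hence $\sum_Bp(B)^2\ge\theta^2/(12\lambda m)$.

Since $\max\{u,\theta\}\ge v/2$, one of the two families satisfies the claim. ∎

### A.2 Proof of Lemma 11

Put $\varepsilon=r^{-2}$, $\kappa=\varepsilon^{-3}$ and $m=\lfloor K/((1+1/r)\kappa)\rfloor$. Then $(1-2/r)K/\kappa\le m\le K/\kappa$. Take $m$ translates of the trap, equally spaced along a line. Together they have more than $2\kappa m\ge K$ distinct locations.

As the spacing tends to infinity, the probability that the first $m$ seeds fall in different copies tends to one. Their positions within the copies become independent and uniform. Once every copy has a seed, all nearest centers lie in the same copy as their points, during both the seeding and Algorithm 1. It is therefore enough to prove the bound for this limiting distribution.

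Realize it in continuous time. Each copy independently runs its own $K$-means++ sequence, starting with one uniform seed. With current seeds $Z$, it receives the next seed at rate $\Phi(Z)/\Phi(\{\boldsymbol a\})$. The first $K$ seeds overall then have the required law. Let $k_i$ be the number of seeds in copy $i$ at time $s=(1+4\varepsilon)\kappa$ in the unstopped process.

*Upper bound on $k_i$.* Let $D$ be the distance from the anchor to $Z$. Minkowski's inequality gives
$$\sqrt{\Phi(Z)}\le\sqrt{\Phi(\{\boldsymbol a\})}+\sqrt{n_0}\,D.$$
If the rate exceeds $(1+\varepsilon)^2$, it follows that $n_0D^2\ge\varepsilon^2\Phi(Z)/4$. The next seed is then the anchor with probability at least $\varepsilon^2/8$, after which the rate is at most one. Hence
$$\mathbb Ek_i\le1+8\varepsilon^{-2}+(1+\varepsilon)^2s\le(1+C\varepsilon)\kappa.$$

*Lower bound on $k_i$.* Call a copy *successful* if its seed sequence satisfies (T1) and (T2) and $k_i\ge\kappa$. Given a sequence satisfying (T1), its first $2\kappa$ waiting times are independent exponentials with rates at least $1-\varepsilon$. Compare with a Poisson variable of mean $(1-\varepsilon)s\in[(1+2\varepsilon)\kappa,2\kappa]$. By Chebyshev's inequality, the conditional probability of $k_i<\kappa$ is at most $\varepsilon$. Each copy is thus successful with probability at least $1-2\varepsilon$.

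*Counting empty clusters.* The two bounds give
$$\mathbb E(k_i-\kappa)_+=\mathbb Ek_i-\mathbb E\min\{k_i,\kappa\}\le C\varepsilon\kappa.$$
By Markov's inequality, with probability at least $1-C/r$,
$$\sum_ik_i\le(1+1/r)\,m\kappa\le K.$$
On this event, every successful copy receives at least $\kappa$ of the first $K$ seeds. If there are $G$ successful copies, at most $K/\kappa-G$ of them receive more than $2\kappa$. By (T2), at least $(\kappa-4)(2G-K/\kappa)$ clusters end empty.

This last expression never exceeds $K$, and $\mathbb EG\ge(1-2\varepsilon)m$. The expected number of empty clusters is therefore at least
$$(\kappa-4)\big(2(1-2\varepsilon)m-K/\kappa\big)-CK/r=\big(1-\mathcal O(1/r)\big)K.\qquad∎$$
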